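# Eigenvalue convergence of the density-corrected graph Laplacian by self-loop reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density-corrected graph Laplacian uses the Gaussian affinity matrix twice, first to estimate the density and then to define a random walk. The diagonal of this matrix is customarily either kept or deleted. We ask which diagonal gives the most accurate Laplace–Beltrami eigenvalues. For $N$ samples on a closed $d$-dimensional manifold, the answer is to multiply the diagonal by $2\tau$ in the first use and by $\tau$ in the second, where $\tau=3^{-d/2-1}$. No other pair of factors cancels, for every density, the sampling bias of order $1/(N\epsilon^{d/2})$ at bandwidth $\epsilon$. With this choice the eigenvalues converge, up to logarithms, at rate $N^{-4/5}$ for $d=1$ and $N^{-2/(d+1)}$ for $d\ge2$, compared with the known rate $N^{-2/(d+4)}$. For any diagonal we also prove a central limit theorem at the scale $1/(N\epsilon^{d/4})$, which is smaller than $N^{-1/2}$. On closed curves the rate $N^{-4/5}$ is sharp, while the customary diagonals cannot do better than $N^{-2/3}$.

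## 1 Introduction

Spectral methods such as Laplacian Eigenmaps [4] and Diffusion Maps [10] read the geometry of a data set from a matrix of pairwise affinities. When the data are $N$ samples from a $d$-dimensional manifold $\mathcal M$, the low-lying eigenvalues of a graph Laplacian approximate those of a differential operator on $\mathcal M$. Rates for this approximation were obtained in [6, 7, 9, 13, 14, 21, 22], among others.

To recover the Laplace–Beltrami operator $\Delta$ from a non-uniform sample, one divides the affinity matrix on both sides by its degree matrix [10]. For this density-corrected Laplacian with Gaussian kernel, Cheng and Wu [9] proved the eigenvalue rate $N^{-2/(d+4)}$, up to a logarithm. On a closed curve this is $N^{-0.4}$. Their experiment on a curve shows about $N^{-0.8}$, and they left the difference unexplained.

This paper starts from a detail of that construction. The affinity matrix is used twice, and each time its diagonal gives every point a self-loop. In the analysis of [9] these entries are negligible. We ask whether they matter at the true order of the error, and if so, what they should be. The results are as follows.

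- The eigenvalues carry a sampling bias of order $1/(N\epsilon^{d/2})$, which we compute as a function of the two self-loop weights. Exactly one pair of weights removes it for all densities, and this pair depends only on $d$.

- With these weights the eigenvalue error is $\tilde O(N^{-4/5})$ for $d=1$ and $\tilde O(N^{-2/(d+1)})$ for $d\ge2$. The off-diagonal affinities $W_{ij}$, the non-negativity of the weights and the cost of the algorithm are unchanged.

- For any weights, density correction suppresses the usual $N^{-1/2}$ fluctuation. At small bandwidth the leading fluctuation is quadratic in the sampling noise, has size $1/(N\epsilon^{d/4})$, and is asymptotically Gaussian.

Section 2 collects preliminaries. Sections 3–5 expand the eigenvalues as functions of the sampling measure, and Section 6 proves the main theorems. Section 7 gives matching lower bounds on curves, and Section 8 lists what remains open.

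**Notations.** Constants may depend on $\mathcal M$, the density $p$, the self-loop weights, the eigenvalue considered, and the exponent $\gamma$ of Assumption 2. The symbol $\tilde O(\cdot)$ hides a fixed power of $\log N$. All statements are for sufficiently large $N$. We write $V$ for the volume measure and identify a function $f$ with the measure $fV$. Throughout,
$$
h=\sqrt\epsilon,\qquad \kappa=\frac1{N(4\pi\epsilon)^{d/2}},\qquad \tau=3^{-d/2-1}.
$$

**Table 1.** Eigenvalue error of the density-corrected Laplacian, up to logarithms.

| Result | Self-loop weights | Error bound | Best rate of the bound |
|---|---|---|---|
| [9] | $(1,1)$ | $\epsilon+(N\epsilon^{d/2})^{-1/2}$ | $N^{-2/(d+4)}$ |
| Theorem 6.3, 1) | any | $\epsilon+(N\epsilon^{d/2})^{-1}$ | $N^{-2/(d+2)}$ |
| Theorem 6.3, 2) | $(2\tau,\tau)$ | $\epsilon+(N\epsilon^{d/4})^{-1}+(N\epsilon^{d/2})^{-2}$ | $N^{-4/5}$ if $d=1$, $N^{-2/(d+1)}$ if $d\ge2$ |

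### 1.1 Overview of main results

#### 1.1.1 Set-up and assumptions

**Assumption 1.** $\mathcal M$ is a compact connected $C^\infty$ submanifold of a Euclidean space, of dimension $d\geq1$ and without boundary. The points $x_1,\dots,x_N$ are i.i.d. with a positive density $p\in C^\infty(\mathcal M)$.

**Assumption 2.** For some fixed $\gamma>0$, the bandwidth satisfies $N^{-2/d+\gamma}\le\epsilon\le N^{-\gamma}$.

Thus $\epsilon$ may be any negative power of $N$ above the connectivity scale, and $\kappa$ decays at least as a power of $N$. Let
$$
K(x,y)=(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/4\epsilon},\qquad W_{ij}=K(x_i,x_j),
$$
and let $W^\theta$ be $W$ with its diagonal multiplied by $\theta$. For fixed $\theta_1,\theta_2\ge0$, define
$$
D=\operatorname{diag}(W^{\theta_1}\mathbf 1),\qquad \tilde W=D^{-1}W^{\theta_2}D^{-1},\qquad \tilde D=\operatorname{diag}(\tilde W\mathbf 1),\qquad \tilde L=\frac1\epsilon\big(I-\tilde D^{-1}\tilde W\big).
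$$
The case $\theta_1=\theta_2=1$ is the Laplacian of [9, 10]. Denote the eigenvalues of $\tilde L$ by $0=\lambda_1\le\lambda_2\le\cdots$, and those of $-\Delta$ by $0=\mu_1<\mu_2\le\cdots$.

We fix an eigenvalue $\mu>0$ of any multiplicity, with real eigenspace $E$ and index set $\mathcal I=\{k:\mu_k=\mu\}$. An orthonormal basis of $E\subset L^2(V)$ identifies a symmetric matrix $\mathsf A$ with a quadratic form $\mathsf A[\psi]$ on $E$.

#### 1.1.2 Sampling bias and the two self-loop weights

Theorem 6.2 shows that the errors $\lambda_k-\mu$, $k\in\mathcal I$, are the eigenvalues of a matrix whose main terms are
$$
\underbrace{\Lambda_0}_{\text{smoothing bias, }O(\epsilon)}+\underbrace{\kappa\,\mathsf B}_{\text{sampling bias}}+\underbrace{\mathsf Z_N/(N\epsilon^{d/4})}_{\text{fluctuation}} .
$$
Here $\mathsf Z_N$ has a Gaussian limit, and
$$
\mathsf B[\psi]=\int_{\mathcal M}\frac{(4\tau-2\theta_1)\,|\nabla\psi|^2-(3\tau-2\theta_1+\theta_2)\,\mu\psi^2}{p}\,dV. \tag{1.1}
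$$
Both coefficients vanish exactly when $(\theta_1,\theta_2)=(2\tau,\tau)$. We also show that the next sampling bias is $\tilde O(h\kappa+\kappa^2)$, which turns this cancellation into a better rate.

#### 1.1.3 Road-map of analysis

We regard the eigenvalues as functions of the empirical measure and expand around $pV$.

- **Step 0.** A preconditioner built from heat kernels shows that the resolvent is holomorphic in the measure, on a ball of radius $c/\log N$ in a weak norm.
- **Step 1.** On this ball the influence of one point mass is bounded. At the center it is $\tilde O(\epsilon)$, because of density correction.
- **Step 2.** The quadratic term is computed explicitly. Density correction makes the first-order change of the eigenfunction a local expression.
- **Step 3.** The mean is expanded in powers of $\kappa$, and the fluctuation is reduced to a degenerate U-statistic.

### 1.2 More related works

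The exponent $2/(d+4)$ of [9] is the best published one that we know for $\tilde L$. García Trillos, Li and Venkatraman [14] obtain the same exponent for the un-normalized Laplacian. Their minimax lower bound concerns a density-dependent operator and a loss that includes the $H^1$ error of eigenfunctions, so it does not restrict our results. Chaubet and Divol [8] obtain faster rates for weighted Laplacians on a known manifold, by debiasing a Taylor expansion in the density. Their estimators are not graph Laplacians.

Central limit theorems at the scale $N^{-1/2}$ were proved by Li, García Trillos, Li and Suchan [18] for the un-normalized Laplacian, and by Bae and Polonik [3] for the normalized one under uniform sampling. Both need $N\epsilon^{d/2+2}$ to be large. The density-corrected case is left for future work in [3].

Deleting the diagonal is known to improve robustness to ambient noise [12, 17]. For noiseless data, the closest ideas come from kernel smoothing. Jones and Sheather [16] used the diagonal terms of a quadratic estimator to offset its bias. Delyon and Portier [11] showed that Monte Carlo integration becomes faster than $N^{-1/2}$ when one divides by an estimated density. Step 1 is a spectral version of their cancellation.

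Among the tools, the extension of the matrix to an operator on functions follows [19, 22]. The use of the heat kernel to pass from vectors to smooth functions is from [9]. The corrector in Step 2 is a standard device of homogenization; see [2] for point clouds.

## 2 Preliminaries

The lemmas of this section are proved in Appendix A.

### 2.1 Heat kernel on $\mathcal M$

Let $H_t$ be the kernel of $Q_t=e^{t\Delta}$, and let $d_{\mathcal M}$ be the geodesic distance.

**Theorem 2.1** ([5, Theorem 2.30]). *There are smooth functions $a_j(x,y)$, supported near the diagonal, with $a_0=1+O(d_{\mathcal M}^2)$, such that for all $l,n$ and all sufficiently large $m$,*
$$
\Big\|H_t-(4\pi t)^{-d/2}e^{-d_{\mathcal M}^2/4t}\sum_{j\le m}t^ja_j\Big\|_{C^l(\mathcal M\times\mathcal M)}=O(t^n),\qquad t\to0 .
$$

Call an $\epsilon$-dependent kernel $\mathcal K$ *admissible* if, for all $i,j,n$,
$$
h^{i+j}|\nabla_x^i\nabla_y^j\mathcal K(x,y)|\le C_{ijn}\,h^{-d}(1+|x-y|/h)^{-n}.
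$$
We write $\mathcal K\sigma(x)=\int\mathcal K(x,y)\,d\sigma(y)$ and $\mathcal K^T(x,y)=\mathcal K(y,x)$.

**Lemma 2.2.** *The kernels $K$, $H_\epsilon$ and $(K-H_\epsilon)/\epsilon$ are admissible. For all $t>0$,*
$$
\int|\nabla_x^i\nabla_y^jH_t|\,dV(y)\le C_{ij}(1+t^{-(i+j)/2}),\qquad |\nabla_x^iH_t|\le C_i(1+t^{-(d+i)/2}). \tag{2.1}
$$

We also need the leading-order part of the semiclassical calculus [23]. Let $\Psi$ be the class of admissible kernels that near the diagonal, in each chart, have the form $h^{-d}a(h,x,(y-x)/h)$. Here $a$ is smooth up to $h=0$ and rapidly decreasing in its last argument, together with all its derivatives. The *symbol* of such a kernel is
$$
\hat{\mathcal K}(x,\zeta)=\int_{T_x\mathcal M}a(0,x,v)e^{i\zeta\cdot v}\,dv .
$$
For example, $K\in\Psi$ has symbol $g:=e^{-|\zeta|^2}$.

**Lemma 2.3.** *The class $\Psi$ is closed under composition, transposition and multiplication by smooth functions. Composition multiplies symbols, and transposition replaces $\zeta$ by $-\zeta$. If $\hat{\mathcal K}=0$, then $\mathcal K/h\in\Psi$. Moreover $\mathcal K1=\hat{\mathcal K}(\cdot,0)+O(h)$ in every $C^j$, and*
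$$
(2\pi h)^d\,\mathcal K(x,x)=\int\hat{\mathcal K}\,d\zeta+O(h),\qquad (2\pi h)^d\int|\mathcal K(x,y)|^2dV(y)=\int|\hat{\mathcal K}|^2d\zeta+O(h).
$$

### 2.2 Norms at the kernel scale

Let $|f|_j=\sum_{i\le j}h^i\|\nabla^if\|_{L^\infty}$, and define $|f|_{j,1}$ in the same way with $L^1$. Fix $s=2d+4$. For functions $u,f$ and a complex measure $\sigma$, put
$$
\|u\|_{\mathcal X}=\|u\|_{L^\infty}+|\nabla u|_s,\qquad \|f\|_{\mathcal Y}=\|f\|_{L^1}+|\nabla f|_{s,1},\qquad \|\sigma\|=\sup_{|f|_{s,1}\le1}\Big|\int f\,d\sigma\Big|.
$$
The space $\mathcal X$ is $C^{s+1}(\mathcal M)$ with the first norm. Directly from the definitions,
$$
\|u\|_{\mathcal X}\le h^{-1}|u|_{s+1},\qquad |u|_{s+1}\le\|u\|_{\mathcal X},\qquad |f|_{s,1}\le\|f\|_{\mathcal Y}\le C\|f\|_{\mathcal X},\qquad \|fV\|\le\|f\|_{L^\infty}.
$$
Define
$$
\begin{aligned}
\mathcal L_\sigma u(x)&=\frac1\epsilon\int K(x,y)\,(u(x)-u(y))\,d\sigma(y),\\
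\Gamma_\sigma(u,v)(x)&=\frac1{2\epsilon}\int K(x,y)\,(u(x)-u(y))(v(x)-v(y))\,d\sigma(y),
\end{aligned}
$$
and $\mathcal E_{\sigma,\sigma'}(u,v)=\int\Gamma_\sigma(u,v)\,d\sigma'$. Since $K$ is symmetric,
$$
2\mathcal E_{\sigma,\sigma'}(u,f)=\int f\,\mathcal L_\sigma u\,d\sigma'+\int f\,\mathcal L_{\sigma'}u\,d\sigma. \tag{2.2}
$$

**Lemma 2.4.** *The following bounds hold, and remain true when $K$ is replaced by any admissible kernel.*

1. $\|f\sigma\|\le C|f|_s\|\sigma\|$, *and* $|K\sigma|_j\le C_j\|\sigma\|$ *for every $j$.*
2. $h\,|\mathcal L_\sigma u|_{s+1}\le C\|\sigma\|\,\|u\|_{\mathcal X}$.
3. $|\Gamma_\sigma(u,v)|_s\le C\|\sigma\|\,\|u\|_{\mathcal X}\|v\|_{\mathcal X}$.
4. $|\mathcal E_{\sigma,\sigma'}(u,f)|\le C\|\sigma\|\,\|\sigma'\|\,\|u\|_{\mathcal X}\|f\|_{\mathcal Y}$.
5. $|Kf-(K1)f|_{s,1}\le Ch\|f\|_{\mathcal Y}$.

For a fixed smooth $f$ we have $Q_\epsilon f=f+\epsilon\Delta f+O(\epsilon^2)$ in every $C^j$. Applying Lemma 2.4 to $(K-H_\epsilon)/\epsilon$ then gives
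$$
|Kf-f|_j=O(\epsilon),\qquad \big|\Gamma_V(f,f)-|\nabla f|^2\big|_s=O(\epsilon),\qquad |\mathcal L_Vf+\Delta f|_{s+1}=O(h). \tag{2.3}
$$

Let $\sigma_n=\frac1n\sum_{i\le n}\delta_{x_i}-pV$.

**Lemma 2.5.** *For $h^{-d}\le n\le N$ and $t\ge1$,*
$$
\Pr\big[\|\sigma_n\|>Ct\,(nh^d)^{-1/2}\log N\big]\le N^{-t}.
$$
*In particular $\mathbb E\|\sigma_n\|^j=\tilde O((nh^d)^{-j/2})$ for each $j$. Also $\|\delta_x\|\le Ch^{-d}$, and $x\mapsto\delta_x$ is norm continuous with $\int\delta_x\,f(x)\,dV(x)=fV$ for bounded measurable $f$.*

### 2.3 The graph Laplacian as a function of the measure

Let $\omega=(\sigma,\alpha,\beta)$ consist of a complex measure and two complex numbers, with $\|\omega\|=\|\sigma\|+|\alpha|+|\beta|$. We abbreviate $(\sigma,0,0)$ to $\sigma$. Define
$$
q=K(pV+\sigma)+\alpha,\qquad \nu=\frac{pV+\sigma}{q},\qquad m=K\nu+\frac\beta q,\qquad L_\omega=m^{-1}\mathcal L_\nu .
$$
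By Lemma 2.4 and (2.3), if $\|\omega\|$ is below a small constant, then
$$
|q-p|_{s+1}+\|\nu-V\|+|m-1|_{s+1}\le C(\epsilon+\|\omega\|). \tag{2.4}
$$
The operator $L_\omega$ is then bounded on $\mathcal X$. It is holomorphic in $\omega$, by which we always mean holomorphic on each finite-dimensional subspace. By (2.2), it is symmetric for the bilinear pairing $\int uv\,m\,d\nu$.

The data correspond to
$$
\omega_N=\big(\sigma_N,\ (\theta_1-1)\kappa,\ (\theta_2-1)\kappa\big).
$$
Indeed, at $\omega_N$ we have $q(x_i)=D_{ii}/N$, $\nu=\sum_i\delta_{x_i}/D_{ii}$ and $m\nu=\sum_i\tilde D_{ii}\delta_{x_i}$. With $\rho_Xu=(u(x_i))_{i\le N}$, it follows that
$$
\rho_XL_{\omega_N}=\tilde L\rho_X. \tag{2.5}
$$

## 3 Resolvent bound in Step 0

### 3.1 Preconditioning by heat kernels

Let $L^H=(I-Q_\epsilon)/\epsilon$.

**Proposition 3.1.** *Let $\mathcal Z\subset\mathbb C$ be compact and disjoint from the spectrum of $-\Delta$. There is $c>0$ such that, for $z\in\mathcal Z$ and $\|\omega\|<r_N:=c/\log N$, the inverse $R_\omega(z)=(L_\omega-z)^{-1}$ exists on $\mathcal X$. In the operator norm of $\mathcal X$,*
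$$
\|R_\omega(z)\|\le C,\qquad \|R_\omega(z)-(L^H-z)^{-1}\|\le C(\epsilon+\|\omega\|)\log N.
$$

A direct comparison of $L_\omega$ with $L^H$ would lose the factor $h^{-1}$ in Lemma 2.4(2). To avoid this, we multiply the equation by $\nu$ and smooth it by heat kernels. Set
$$
\epsilon'=\frac{\epsilon}{1+\epsilon},\qquad G=\epsilon\sum_{j\ge1}(1+\epsilon)^{-j-1}H_{j\epsilon},\qquad \Pi_\nu w=\epsilon'w+G(w\nu).
$$
Summing the geometric series shows that $\Pi_V=(L^H+1)^{-1}$.

**Lemma 3.2.** *We have $\|Gu\|_{\mathcal X}\le C\|u\|_{L^\infty}$. For a function $w$ and a measure $\varsigma$,*
$$
\|\epsilon'w+G\varsigma\|_{\mathcal X}\le h|w|_{s+1}+C\log N\sup_{\|f\|_{\mathcal Y}\le1}\Big|\int f\,d\varsigma\Big|. \tag{3.1}
$$

*Proof.* Let $0\le i\le s+1$ and $t\ge\epsilon$. By (2.1), each component of $h^{(i-1)_+}\nabla_x^iH_t(x,\cdot)$ has $L^1$ norm at most $C(1+t^{-1/2})$ and $\mathcal Y$ norm at most $C(1+t^{-1})$. Summing over $t=j\epsilon$ with the weights in $G$ gives $C$ in the first case and $C\log(1/\epsilon)$ in the second. Finally, $\|\epsilon'w\|_{\mathcal X}\le h|w|_{s+1}$. ∎

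*Proof of Proposition 3.1.* Define
$$
T_\omega=\Pi_\nu(\mathcal L_\nu-zm),\qquad T^H=\Pi_V(L^H-z).
$$
We first bound $(T^H)^{-1}$. With $\mu_k^\epsilon=(1-e^{-\epsilon\mu_k})/\epsilon$, the eigenvalues of $T^H$ on $L^2$ are $(\mu_k^\epsilon-z)/(\mu_k^\epsilon+1)$. They are bounded away from zero, uniformly in $k$, $z\in\mathcal Z$ and small $\epsilon$. Write $T^H=b(I-yG)$ with $b=1-(1+z)\epsilon'$ and $y=(1+z)/b$. Then
$$
(I-yG)^{-1}=\sum_{j<n}y^jG^j+y^nG^n(I-yG)^{-1}.
$$
The $k$-th eigenvalue of $G$ lies in $[0,\min(1,1/\mu_k)]$. For a fixed large $n$, elliptic regularity and Sobolev embedding therefore bound $G^n:L^2\to\mathcal X$ uniformly in $\epsilon$. Together with Lemma 3.2, this gives $\|(T^H)^{-1}\|\le C$ on $\mathcal X$.

Next, $(T_\omega-T^H)u=\epsilon'w+G\varsigma$, where $w=(\mathcal L_\nu-L^H)u-z(m-1)u$. By (2.2),
$$
\int f\,d\varsigma=\mathcal E_{\nu,\nu}(u,f)-\mathcal E^H_{V,V}(u,f)-z\int uf\,d(m\nu-V),
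$$
where $\mathcal E^H$ has $H_\epsilon$ in place of $K$. Lemmas 2.2 and 2.4, with (2.4) and (3.1), give the first of the bounds
$$
\|T_\omega-T^H\|\le C(\epsilon+\|\omega\|)\log N,\qquad \|\Pi_\nu m-\Pi_V\|\le C(\epsilon+\|\omega\|)\log N.
$$
The second is the same estimate for the terms containing $z$. Hence $\|T_\omega^{-1}\|\le C$ if $c$ is small. The operator
$$
R_\omega(z):=T_\omega^{-1}\Pi_\nu m \tag{3.2}
$$
satisfies the stated bounds and is a left inverse of $L_\omega-z$.

It remains to show that the projection $I-(L_\omega-z)R_\omega(z)$ vanishes. Its range is annihilated by $\Pi_\nu m$. At $\omega=0$ the measure $\nu$ has a positive density, so $\int\bar w\,\Pi_\nu w\,d\nu\ge\epsilon'\int|w|^2d\nu$ and $\Pi_\nu$ is injective. The projection therefore vanishes at $\omega=0$. It is continuous along the segment from $0$ to $\omega$, and a nonzero projection has norm at least one. So it vanishes at $\omega$. ∎

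### 3.2 Reduction to a finite matrix

Around each distinct eigenvalue of $-\Delta$ in $[0,\mu]$, draw a small circle. Choose the closed discs disjoint, each containing only that eigenvalue. Let $\mathcal Z$ consist of these circles and the part of $[0,\mu]$ outside them. With $\oint$ taken over the circle around $\mu$, define
$$
P_\omega=-\frac1{2\pi i}\oint R_\omega(z)\,dz,\qquad \mathcal F_\omega(u,f)=\mathcal E_{\nu,\nu}(u,f)-\mu\int uf\,m\,d\nu .
$$
For $\psi\in E$, set
$$
\mathsf M[\psi]=\int(P_\omega\psi)^2m\,d\nu,\qquad \mathsf F[\psi]=\mathcal F_\omega(P_\omega\psi,P_\omega\psi).
$$
Let $P_E$ be the orthogonal projection onto $E$. By Proposition 3.1 and (2.4),
$$
\|P_\omega-P_E\|+\|\mathsf M-I\|\le C(\epsilon+\|\omega\|)\log N. \tag{3.3}
$$
We decrease $c$ so that the right side is at most $1/2$, for each of the circles. The matrix
$$
\Lambda(\omega)=\mathsf M^{-1/2}\,\mathsf F\,\mathsf M^{-1/2},
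$$
with $\mathsf M^{-1/2}$ given by the binomial series, is then bounded and holomorphic on $\|\omega\|<r_N$.

**Lemma 3.3.** *If the $x_i$ are distinct and $\|\omega_N\|<r_N$, the eigenvalues of $\Lambda(\omega_N)$ are $\lambda_k-\mu$, $k\in\mathcal I$.*

*Proof.* The map $\rho_X$ is onto. By (2.5), $\tilde L$ has no eigenvalue in $\mathcal Z$, and its spectral projection $\tilde P$ for the circle around $\mu$ satisfies $\tilde P\rho_X=\rho_XP_{\omega_N}$.

By (3.3), $P_{\omega_N}$ has rank $\dim E$, so $\tilde P$ has rank at most $\dim E$. The Gram form of the vectors $\rho_XP_{\omega_N}\psi$ in the $\tilde D$-inner product is $\mathsf M$, which is invertible. Thus $\tilde P$ has rank exactly $\dim E$, and the quadratic form of $\tilde L-\mu$ on its range is $\mathsf F$. The same rank count for the other circles identifies the indices. ∎

## 4 Influence of a sample point in Step 1

Let $\partial_x$ denote the derivative with respect to $\omega$ in the direction $(\delta_x,0,0)$. Although $\|\delta_x\|$ is of order $h^{-d}$, this derivative is bounded.

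**Proposition 4.1.** *For all $x\in\mathcal M$ and $\|\omega\|<r_N$,*
$$
\|\partial_x\Lambda(\omega)\|\le C,\qquad \|\partial_x\Lambda(0)\|\le C\epsilon\log N .
$$

*Proof.* Fix a unit $\psi\in E$ and $z$ on the circle around $\mu$. Put $u=R_\omega(z)\psi$ and $\mathsf R(z)=\int u\psi\,m\,d\nu$. By the symmetry of $L_\omega$,
$$
\mathsf M[\psi]=-\frac1{2\pi i}\oint\mathsf R(z)\,dz,\qquad \mathsf F[\psi]=-\frac1{2\pi i}\oint(z-\mu)\mathsf R(z)\,dz .
$$
It suffices to prove both bounds for $\partial_x\mathsf R$. We can write
$$
\mathsf R=\int f_1\,m\,d\nu-\mathcal E_{\nu,\nu}(u,u),\qquad f_1=2u\psi+zu^2 .
$$
The right side is stationary in $u$, because $(L_\omega-z)u=\psi$. So we may differentiate with $u$ held fixed. From the definitions,
$$
\partial_x\nu=\frac{\delta_x-K(\cdot,x)\nu}{q},\qquad \partial_xm=K\partial_x\nu-\frac{\beta K(\cdot,x)}{q^2}.
$$
With $f_2=q^{-1}\big(f_1m+K(f_1\nu)-2\Gamma_\nu(u,u)\big)$, we obtain
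$$
\partial_x\mathsf R=f_2(x)-K(f_2\nu)(x)-\beta K(f_1q^{-2}\nu)(x). \tag{4.1}
$$
Since $\|u\|_{\mathcal X}\le C$, Lemma 2.4 gives $|f_1|_s+|f_2|_s\le C$. Hence (4.1) is bounded.

At $\omega=0$ we have $u=\psi/(\mu-z)+O(\epsilon\log N)$ in $\mathcal X$. By (2.3) and (2.4), $|f_2-f|_s=O(\epsilon\log N)$ for a smooth function $f$ that does not depend on $\epsilon$. Then (4.1) equals $(f-Kf)(x)+O(\epsilon\log N)=O(\epsilon\log N)$. ∎

Expand $\Lambda=\sum_{j\ge0}\Lambda_j$ into homogeneous polynomials in $\omega$. Cauchy's estimate, applied to $\Lambda$ and to $\partial_x\Lambda$ on complex lines through $0$, gives
$$
\|\Lambda_j(\omega)\|\le C(\|\omega\|/r_N)^j,\qquad \|\partial_x\Lambda_j(\omega)\|\le C(\|\omega\|/r_N)^{j-1}. \tag{4.2}
$$
By homogeneity these bounds hold for all $\omega$. We also write $\Lambda_j$ for the associated symmetric multilinear form. By polarization, its norm is $\tilde O(1)$ for fixed $j$.

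## 5 Second-order expansion in Step 2

For $\psi\in E$, let $e=|\nabla\psi|^2-\mu\psi^2$, and define
$$
\varphi_\psi(x,\zeta)=\big(e^{-3|\zeta|^2}-e^{-|\zeta|^2}\big)\big(|\nabla\psi|^2+2(\zeta\cdot\nabla\psi)^2-\mu\psi^2\big). \tag{5.1}
$$

**Proposition 5.1.** *Let $\psi\in E$ have unit norm.*

1. $\Lambda_0[\psi]=\mathcal F_0(\psi,\psi)+\tilde O(\epsilon^2)=O(\epsilon)$.
2. $\Lambda_1(0,\alpha,\beta)[\psi]=-\int(2\alpha e+\beta\mu\psi^2)\,p^{-1}dV+\tilde O\big(h(|\alpha|+|\beta|)\big)$.
3. *There is a real symmetric kernel $\Phi_\psi\in\Psi$ with symbol $\varphi_\psi$ such that*
$$
\Lambda_2(\sigma)[\psi]=U_\psi(\sigma,\sigma)+\tilde O(h\|\sigma\|^2),\qquad U_\psi(\sigma,\sigma'):=\iint\frac{\Phi_\psi(x,y)}{p(x)p(y)}\,d\sigma(x)\,d\sigma'(y).
$$

We prove the proposition after identifying the first-order change of the eigenfunction. Replacing $\nu,m,K$ by $V,1,H_\epsilon$, and using Lemma 2.4 and (2.4), we first record that
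$$
|\mathcal F_0(\psi,f)|\le C\epsilon\|f\|_{\mathcal Y}. \tag{5.2}
$$

Take $\|\sigma\|=1$ and $\omega=t\sigma$. A superscript $(j)$ denotes the coefficient of $t^j$. We write $\simeq$ for equality up to $\tilde O(h)$, measured by $\|\cdot\|$ for measures and by $\|\cdot\|_{\mathcal X}$ for functions. Put
$$
\xi=\sigma/p,\qquad \eta=(I-K)\xi .
$$
The kernel $K(x,y)(p(y)-p(x))/h$ is admissible, so $|K\sigma-pK\xi|_s=O(h)$. Expanding $\nu=(pV+t\sigma)/(Kp+tK\sigma)$ now gives
$$
\nu^{(0)}\simeq V,\qquad \nu^{(1)}\simeq\eta,\qquad \nu^{(2)}\simeq-(K\xi)\,\eta. \tag{5.3}
$$
Define
$$
S(x,y)=K(x,y)\frac{\psi(y)-\psi(x)}h,\qquad \chi=hS\xi .
$$
The kernel $S\in\Psi$ is antisymmetric, with symbol $2i(\zeta\cdot\nabla\psi)g$. By Lemma 2.4(1), $|\chi|_{s+1}=O(h)$ and $\|\chi\|_{\mathcal X}=O(1)$.

**Lemma 5.2** (Local corrector). *We have $(P_{t\sigma}\psi)^{(1)}\simeq\chi$, and*
$$
\mathcal F^{(1)}(\psi,f)+\mathcal E_{V,V}(\chi,f)=\tilde O(h)\|f\|_{\mathcal Y}. \tag{5.4}
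$$

*Proof.* By Lemma 2.4(5) and (2.3),
$$
|f-Kf|_{s,1}\le Ch\|f\|_{\mathcal Y},\qquad \Big|\int f\,d\eta\Big|=\Big|\int(f-Kf)\,d\xi\Big|\le Ch\|f\|_{\mathcal Y}. \tag{5.5}
$$
Since $\mathcal L_\eta\psi=-h^{-1}S(I-K)\xi$ and $\mathcal L_V\chi=h^{-1}\big((K1)S\xi-KS\xi\big)$, we have
$$
\mathcal L_\eta\psi+\mathcal L_V\chi=\mathcal K\xi,\qquad \mathcal K=h^{-1}\big(SK-KS+(K1-1)S\big). \tag{5.6}
$$
The commutator has symbol zero, and $K1-1=O(\epsilon)$. So $\mathcal K$ is admissible. Using $S^T=-S$ and then (2.3),
$$
\mathcal K^T1=h^{-1}(I-K)S1=-(I-K)\mathcal L_V\psi,\qquad |\mathcal K^T1|_s=O(h).
$$
Lemma 2.4(5), applied to $\mathcal K^T$, gives $|\mathcal K^Tf|_{s,1}\le Ch\|f\|_{\mathcal Y}$. By (2.2),
$$
2\mathcal E_{\eta,V}(\psi,f)+\mathcal E_{V,V}(\chi,f)=\int\mathcal K^Tf\,d\xi+\int f\,\mathcal L_V\psi\,d\eta=O(h)\|f\|_{\mathcal Y}.
$$
For the last integral we used $\mathcal L_V\psi=\mu\psi+O(h)$ and (5.5). On the other hand, (5.3) gives
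$$
\mathcal F^{(1)}(\psi,f)=2\mathcal E_{\eta,V}(\psi,f)-\mu\int\big(\psi f+K(\psi f)\big)d\eta+\tilde O(h)\|f\|_{\mathcal Y}.
$$
The middle term is $O(h)\|f\|_{\mathcal Y}$ by (5.5). This proves (5.4).

For the first claim, (3.2) gives
$$
R_{t\sigma}(z)\psi-\frac{\psi+t\chi}{\mu-z}=-\frac{T_{t\sigma}^{-1}\Pi_\nu w}{\mu-z},\qquad w=(\mathcal L_\nu-\mu m)\psi+t(\mathcal L_\nu-zm)\chi .
$$
By (2.3), (5.3), (5.6) and Lemma 2.4(2), both $|w^{(0)}|_{s+1}$ and $|w^{(1)}|_{s+1}$ are $\tilde O(1)$. Furthermore,
$$
\int fw\,d\nu=\mathcal F_{t\sigma}(\psi,f)+t\,\mathcal E_{\nu,\nu}(\chi,f)-tz\int\chi f\,m\,d\nu .
$$
The coefficients of $t^0$ and $t^1$ here are $\tilde O(h)\|f\|_{\mathcal Y}$, by (5.2), (5.4) and $|\chi|_s=O(h)$. So (3.1) gives $(\Pi_\nu w)^{(j)}\simeq0$ for $j=0,1$. The corresponding coefficients of $T_{t\sigma}^{-1}$ are $\tilde O(1)$ by Cauchy's estimate. Integrating in $z$ proves the claim. ∎

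*Proof of Proposition 5.1.* 1) At $\omega=0$, symmetry gives $\mathsf F[\psi]=\mathcal F_0(\psi,P_0\psi)$. The claim follows from (3.3) and (5.2).

For the other parts, note that
$$
\mathcal F_\omega(\psi,\psi)=\iint J\,d\nu\,d\nu-\beta\mu\int\frac{\psi^2}{q}\,d\nu, \tag{5.7}
$$
where
$$
J(x,y)=K(x,y)\Big[\frac{(\psi(x)-\psi(y))^2}{2\epsilon}-\mu\,\frac{\psi(x)^2+\psi(y)^2}2\Big].
$$
The kernel $J\in\Psi$ has symbol $g\,(e-2(\zeta\cdot\nabla\psi)^2)$, so $J1=e+O(h)$. Along any unit direction, each fixed Taylor coefficient of $u=P_\omega\psi$ and of $\mathsf M^{-1/2}$ is $\tilde O(1)$. Their constant terms are $\psi+\tilde O(\epsilon)$ and $I+\tilde O(\epsilon)$.

2) Take $\omega=t(0,\alpha,\beta)$ with $|\alpha|+|\beta|=1$. By (5.2), the change of $u$ contributes $\tilde O(\epsilon)$ to $\mathsf F^{(1)}$. Since $\mathsf F^{(0)}=O(\epsilon)$, we get $\Lambda_1[\psi]\simeq\mathcal F^{(1)}(\psi,\psi)$. Now insert $\nu^{(1)}\simeq-\alpha p^{-1}V$ into (5.7).

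3) Take $\omega=t\sigma$ with $\|\sigma\|=1$. By (5.2), (5.5) and (5.7),
$$
\mathsf F^{(0)}\simeq0,\qquad \mathsf F^{(1)}[\psi]\simeq2\int e\,d\eta\simeq0 .
$$
Therefore $\Lambda_2(\sigma)\simeq\mathsf F^{(2)}$. By Lemma 5.2,
$$
\mathsf F^{(2)}[\psi]\simeq\mathcal F^{(2)}(\psi,\psi)+2\mathcal F^{(1)}(\psi,\chi)+\mathcal F_0(\chi,\chi)+2\mathcal F_0(\psi,u^{(2)}).
$$
The last term is negligible by (5.2). The third is $\simeq\mathcal E_{V,V}(\chi,\chi)$, since $|\chi|_s=O(h)$. The second is $\simeq-2\mathcal E_{V,V}(\chi,\chi)$ by (5.4). With (5.3) and (5.7), we arrive at
$$
\Lambda_2(\sigma)[\psi]\simeq\iint J\,d\eta\,d\eta-2\int e\,(K\xi)\,d\eta-\int(S\xi)\,(I-K)S\xi\,dV .
$$
This equals $\iint\Phi_\psi\,d\xi\,d\xi$, where $\Phi_\psi$ is the symmetric part of
$$
(I-K)J(I-K)-2(I-K)\,e\,K-S^T(I-K)S .
$$
Write $b=(\zeta\cdot\nabla\psi)^2$. By Lemma 2.3, $\Phi_\psi\in\Psi$ has symbol
$$
g(1-g)^2(e-2b)-2eg(1-g)-4bg^2(1-g)=(g^3-g)(e+2b)=\varphi_\psi .\qquad ∎
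$$

## 6 Step 3 and eigenvalue convergence

### 6.1 The mean

By Assumption 2, we can fix an integer $j_0\ge2$ with $\kappa^{j_0/2}\le N^{-3}$. Put
$$
\Lambda^\circ=\sum_{j\le j_0}\Lambda_j,\qquad \bar\Lambda=\mathbb E\,\Lambda^\circ(\omega_N).
$$

**Proposition 6.1.** *With $\mathsf B$ as in (1.1),*
$$
\bar\Lambda=\Lambda_0+\kappa\mathsf B+\tilde O(h\kappa+\kappa^2).
$$

*Proof.* Keep $\epsilon$ fixed, and let $\omega_n$ and $\kappa_n$ be the analogues of $\omega_N$ and $\kappa$ for sample size $n$. Expand $\Lambda^\circ(\omega_n)$ multilinearly. Consider a term with $i$ copies of $\sigma_n$ and $j$ copies of $\kappa_n(0,\theta_1-1,\theta_2-1)$.

Write $\sigma_n$ as an average of the independent centered measures $\delta_{x_l}-pV$. A choice of sample indices has zero mean if some index occurs exactly once. The mean of our term is therefore a linear combination, with coefficients independent of $n$, of
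$$
\kappa_n^j\,n^{-i}\,n(n-1)\cdots(n-b+1),\qquad b\le i/2 ,
$$
and it vanishes if $i=1$. Hence
$$
\mathbb E\,\Lambda^\circ(\omega_n)=\sum_{l\le j_0}\mathsf C_l\,\kappa_n^l,
$$
with $\mathsf C_l$ independent of $n$ and $\mathsf C_0=\Lambda_0$. Only the cases $(i,j)=(0,1)$ and $(2,0)$ contribute to $\mathsf C_1$, and both are exactly linear in $\kappa_n$.

To bound the coefficients, take $n=l\lceil h^{-d}\rceil$ for $l=1,\dots,j_0+1$. The numbers $\kappa_n$ are then bounded and uniformly separated. At these points the polynomial is $\tilde O(1)$, by (4.2) and Lemma 2.5. Lagrange interpolation gives $\mathsf C_l=\tilde O(1)$ for all $l$. Consequently
$$
\bar\Lambda=\Lambda_0+\kappa\,\Lambda_1(0,\theta_1-1,\theta_2-1)+\mathbb E\Lambda_2(\sigma_N)+\tilde O(\kappa^2).
$$

By Proposition 5.1(3), and since $1/N=O(h\kappa)$,
$$
\mathbb E\Lambda_2(\sigma_N)[\psi]=\frac1N\int\frac{\Phi_\psi(x,x)}{p(x)}\,dV+\tilde O(h\kappa).
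$$
The Gaussian integrals we need are
$$
\int g^j\,d\zeta=\pi^{d/2}j^{-d/2},\qquad \int2(\zeta\cdot\nabla\psi)^2g^j\,d\zeta=\pi^{d/2}j^{-d/2-1}|\nabla\psi|^2 .
$$
With Lemma 2.3, they give
$$
\mathbb E\Lambda_2(\sigma_N)[\psi]=\kappa\int\frac{(3\tau-1)e+(\tau-1)|\nabla\psi|^2}{p}\,dV+\tilde O(h\kappa).
$$
By Proposition 5.1(2), the linear term is
$$
-\kappa\int\frac{2(\theta_1-1)e+(\theta_2-1)\mu\psi^2}{p}\,dV+\tilde O(h\kappa).
$$
The two main terms add up to $\kappa\mathsf B[\psi]$. ∎

### 6.2 The fluctuation

**Theorem 6.2** (Second-order expansion). *Under Assumptions 1 and 2, fix $\theta_1,\theta_2\ge0$ and an eigenvalue $\mu>0$. With probability at least $1-N^{-10}$, the numbers $\lambda_k-\mu$, $k\in\mathcal I$, are the eigenvalues of a real symmetric matrix of the form*
$$
\bar\Lambda+\frac{\mathsf Z_N}{N\epsilon^{d/4}}+\tilde O\Big(\frac{\epsilon+\kappa}{\sqrt N}\Big),\qquad \mathsf Z_N=\tilde O(1).
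$$
*Here $\bar\Lambda=\Lambda_0+\kappa\mathsf B+\tilde O(h\kappa+\kappa^2)$ is deterministic and $\Lambda_0=O(\epsilon)$. The matrix $\mathsf Z_N$ converges in law to a centered Gaussian symmetric matrix $\mathsf Z$ with*
$$
\operatorname{Cov}\big(\mathsf Z[\psi],\mathsf Z[\psi']\big)=\frac2{(2\pi)^d}\int_{\mathcal M}\int_{T_x\mathcal M}\frac{\varphi_\psi\,\varphi_{\psi'}}{p(x)^2}\,d\zeta\,dV(x). \tag{6.1}
$$

We use two classical results.

*McDiarmid's inequality* [20]. If a function of $N$ independent variables changes by at most $a/N$ when one variable changes, then it deviates from its mean by more than $ta/\sqrt N$ with probability at most $2e^{-2t^2}$.

*Hall's theorem* [15, Theorem 1]. Let $Y=Y_N$ be a symmetric square-integrable kernel with $\mathbb E\,Y(x,x_1)=0$ for all $x$, and put $Y'(x,y)=\mathbb E\,Y(x,x_1)Y(y,x_1)$. Suppose that, with all kernels evaluated at $(x_1,x_2)$,
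$$
\frac{\mathbb EY'^2+N^{-1}\mathbb EY^4}{(\mathbb EY^2)^2}\to0 .
$$
Then $(2N^2\,\mathbb EY^2)^{-1/2}\sum_{i\ne j}Y(x_i,x_j)$ converges in law to a standard normal variable.

*Proof of Theorem 6.2.* Define
$$
\mathsf Z_N=N\epsilon^{d/4}\big(\Lambda_2(\sigma_N)-\mathbb E\Lambda_2(\sigma_N)\big),
$$
and note that $1/(N\epsilon^{d/4})$ is a constant multiple of $\sqrt{\kappa/N}$.

*Reduction to the quadratic term.* By Lemma 2.5, the set of configurations
$$
\mathcal G=\{\|\sigma_N\|\le C\sqrt\kappa\log N\}
$$
has probability at least $1-N^{-20}$. On $\mathcal G$, Lemma 3.3 applies almost surely, and (4.2) gives $\Lambda(\omega_N)=\Lambda^\circ(\omega_N)+O(N^{-2})$.

Let $\omega=(\sigma,(\theta_1-1)\kappa,(\theta_2-1)\kappa)$ with $\|\sigma\|\le C\sqrt\kappa\log N$. Proposition 4.1, the bound (4.2) and the linearity of $\partial_x\Lambda_2$ give
$$
\partial_x\Lambda_2(\sigma)=\tilde O(\sqrt\kappa),\qquad \partial_x\big(\Lambda^\circ(\omega)-\Lambda_2(\sigma)\big)=\tilde O(\epsilon+\kappa).
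$$
Let $f$ be an entry of one of the two matrices being differentiated, and let $a$ be the corresponding bound. The segment joining the empirical measures of two configurations in $\mathcal G$ stays in the same ball. So $f$ is $(2a/N)$-Lipschitz on $\mathcal G$ for the Hamming distance $d_H$.

The function $\inf_{X'\in\mathcal G}\{f(X')+(2a/N)\,d_H(\cdot,X')\}$ extends $f|_{\mathcal G}$ with the same Lipschitz constant. Both $f$ and this extension have bounded second moments, so their means differ by $O(N^{-10})$. McDiarmid's inequality gives $f-\mathbb Ef=\tilde O(a/\sqrt N)$ with probability at least $1-2N^{-20}$. This proves the expansion and the bound on $\mathsf Z_N$.

*Reduction to a U-statistic.* Fix a unit $\psi\in E$, and omit it from the notation. Put $\varsigma_i=\delta_{x_i}-pV$, so that
$$
\Lambda_2(\sigma_N)=N^{-2}\sum_{i,j}\Lambda_2(\varsigma_i,\varsigma_j).
$$
By (4.2), $\Lambda_2(\sigma,\delta_x)=\tilde O(\|\sigma\|)$. Each diagonal term is thus $\tilde O(h^{-d})$. Together the diagonal terms contribute variance $\tilde O(\kappa^2/N)=o(\kappa/N)$.

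Let $\mathcal R=\Lambda_2-U_\psi$. By Proposition 5.1(3) and polarization, and by Lemma 2.4(1),
$$
\mathcal R(\sigma,\sigma')=\tilde O(h\|\sigma\|\|\sigma'\|),\qquad \mathcal R(\sigma,\delta_x)=\tilde O(\|\sigma\|).
$$
For real $\sigma$, take $\sigma'=fV$ with $f(x)=\operatorname{sign}\mathcal R(\sigma,\delta_x)$. The first bound gives $\int|\mathcal R(\sigma,\delta_x)|\,dV=\tilde O(h\|\sigma\|)$. Combined with the second, this yields
$$
\mathbb E\,\mathcal R(\varsigma_1,\varsigma_2)^2\le N\,\mathbb E\int\mathcal R(\sigma_N,\delta_x)^2p(x)\,dV(x)=\tilde O(Nh\kappa).
$$
The terms $\mathcal R(\varsigma_i,\varsigma_j)$, $i<j$, are centered and uncorrelated. So $N^{-2}\sum_{i\ne j}\mathcal R(\varsigma_i,\varsigma_j)$ has variance $\tilde O(h\kappa/N)=o(\kappa/N)$. We conclude that
$$
\mathsf Z_N[\psi]=\frac{h^{d/2}}N\sum_{i\ne j}Y(x_i,x_j)+o_P(1),\qquad Y(x,y)=U_\psi(\delta_x-pV,\delta_y-pV).
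$$

*The limit.* We have $Y(x,y)=\Phi_\psi(x,y)/(p(x)p(y))+O(1)$. By Lemma 2.3,
$$
h^d\,\mathbb EY^2\to(2\pi)^{-d}\iint\varphi_\psi^2\,p^{-2}\,d\zeta\,dV .
$$
Also $|Y|\le Ch^{-d}$ and $\sup_x\int|Y(x,y)|\,dV(y)\le C$. These imply $\mathbb EY^4=O(h^{-3d})$ and $\mathbb EY'^2=O(h^{-d})$. The ratio in Hall's theorem is $O(h^d+\kappa)$, so $\mathsf Z_N[\psi]$ has the asserted normal limit.

The same argument applies to any finite linear combination of values $\mathsf Z_N[\psi]$, with the same combination of symbols. If that symbol is zero, the variance tends to zero. The Cramér–Wold theorem completes the proof. ∎

**Remark 1** (Central limit theorem). Suppose also that $\epsilon\le N^{-2/(d+4)-\gamma}$. The last term in the expansion is then negligible, and
$$
N\epsilon^{d/4}\Big(\sum_{k\in\mathcal I}(\lambda_k-\mu)-\operatorname{tr}\bar\Lambda\Big)\ \Longrightarrow\ \operatorname{tr}\mathsf Z .
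$$
The limit has positive variance, because the sum of (5.1) over a basis of $E$ has a nonzero quadratic part in $\zeta$. The normalization $N\epsilon^{d/4}$ exceeds $\sqrt N$ by the factor $(N\epsilon^{d/2})^{1/2}$. Thus density correction reduces the fluctuation even when $p$ is uniform; compare [3, 18].

### 6.3 Eigenvalue convergence rate

**Theorem 6.3.** *Under Assumptions 1 and 2, fix $k_{\max}$. The bounds below hold with probability $1-O(N^{-10})$.*

1. *For any fixed weights, $|\lambda_k-\mu_k|=O(\epsilon+\kappa)$ for $k\le k_{\max}$.*
2. *For $(\theta_1,\theta_2)=(2\tau,\tau)$ and $k\le k_{\max}$,*
$$
|\lambda_k-\mu_k|=\tilde O\Big(\epsilon+\frac1{N\epsilon^{d/4}}+\frac1{N^2\epsilon^d}\Big).
$$
*This is $\tilde O(N^{-4/5})$ when $d=1$ and $\epsilon\sim N^{-4/5}$. It is $\tilde O(N^{-2/(d+1)})$ when $d\ge2$ and $\epsilon\sim N^{-2/(d+1)}$.*
3. *For any other pair of weights, every $\mathcal M$ and every eigenvalue $\mu>0$, there is a density $p$ with $\mathsf B\ne0$. Whenever $\mathsf B\neq0$ and $\epsilon=o(\kappa)$,*
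$$
\max_{k\in\mathcal I}|\lambda_k-\mu|=(\|\mathsf B\|_{\rm op}+o(1))\,\kappa .
$$

*Proof.* We always have $\lambda_1=\mu_1$. Apply Theorem 6.2 to each positive eigenvalue up to $\mu_{k_{\max}}$.

Since $1/(N\epsilon^{d/4})=O(h^{d/2}\kappa)$, all terms other than $\Lambda_0+\kappa\mathsf B$ are $o(\epsilon+\kappa)$. This gives 1) and the last statement of 3).

In 2) we have $\mathsf B=0$. The bound follows from $h\kappa\le\epsilon+\kappa^2$ and $\kappa/\sqrt N\le\sqrt{\kappa/N}$. The rates follow by substitution.

Finally, suppose that $\mathsf B[\psi]=0$ for a nonzero $\psi\in E$ and all positive smooth densities. Then the numerator in (1.1) vanishes identically. Evaluating it at a maximum of $\psi^2$ gives $3\tau-2\theta_1+\theta_2=0$. Since $\psi$ is not constant, $4\tau-2\theta_1=0$ as well. ∎

**Remark 2** (Uniform density). If $p$ is uniform, then $\mathsf B=(\tau-\theta_2)\,\mu\operatorname{Vol}(\mathcal M)\,I$. Keeping the diagonal biases the eigenvalues downward, and deleting it biases them upward by a smaller amount. In this case Theorem 6.3(2) holds for any $\theta_1$. It is then enough to multiply the diagonal of $W$ by $\tau$ once and run the usual algorithm.

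## 7 Sharp rates on closed curves

The experiment on $\tilde L$ in [9] uses a closed curve of length one with a non-uniform density. In this setting the upper bounds have matching lower bounds.

**Theorem 7.1.** *Let $\mathcal M$ be a closed curve of length one, and let $\mathrm{Err}=\max_{2\le k\le5}|\lambda_k-\mu_k|$. Under Assumptions 1 and 2:*

1. *If $\theta_2\ne\tau$, there is $c>0$ such that $\mathrm{Err}\ge cN^{-2/3}$ with probability tending to one, for every bandwidth sequence. The order $N^{-2/3}$ is attained at $\epsilon\sim N^{-2/3}$.*
2. *If $(\theta_1,\theta_2)=(2\tau,\tau)$ and $\epsilon\sim N^{-4/5}$, then $\mathrm{Err}=O_P(N^{-4/5})$.*
3. *No fixed weights and no bandwidth sequence give $\mathrm{Err}=o_P(N^{-4/5})$.*

*Proof.* The eigenvalue $\mu=(2\pi j)^2$ has indices $2j$ and $2j+1$. In arc length $t$, its eigenfunctions are $\sqrt2\cos(2\pi jt)$ and $\sqrt2\sin(2\pi jt)$. Let $r=d_{\mathcal M}(x,y)$. Proposition 5.1(1) and (5.7), with $\nu$ taken at $\omega=0$, give
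$$
\operatorname{tr}\Lambda_0=2\iint K(x,y)\Big[\frac{1-\cos(\sqrt\mu\,r)}\epsilon-\mu\Big]d\nu\,d\nu+\tilde O(\epsilon^2).
$$
Let $k_{\mathcal M}$ be the curvature of the curve. Then $|x-y|^2=r^2-k_{\mathcal M}(x)^2r^4/12+O(r^5)$. The second, fourth and sixth moments of the flat Gaussian kernel are $2\epsilon$, $12\epsilon^2$ and $120\epsilon^3$. So the integral of the integrand against $dV(y)$ is
$$
\epsilon\mu\big(k_{\mathcal M}(x)^2-\mu/2\big)+o(\epsilon).
$$
In particular, replacing $\nu=(1+O(\epsilon))V$ by $V$ costs $O(\epsilon^2)$. Together with (1.1), this gives
$$
\frac{\operatorname{tr}\bar\Lambda}{2\mu}=\epsilon\Big(\int k_{\mathcal M}^2\,dV-\frac\mu2+o(1)\Big)+\kappa\,(\tau-\theta_2)\int\frac{dV}p+\tilde O(N^{-1}+\kappa^2). \tag{7.1}
$$

1) For $j=1,2$, the main terms of (7.1) are linearly independent forms in $(\epsilon,\kappa)$. All other terms in Theorem 6.2 are $o(\epsilon+\kappa)$. Hence $\mathrm{Err}\ge c'(\epsilon+\kappa)\ge cN^{-2/3}$ with probability tending to one. The upper bound is Theorem 6.3(1).

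2) In Theorem 6.2 we have $\mathsf B=0$ and $\mathsf Z_N=O_P(1)$. The remainders are $\tilde O(N^{-1})$.

3) By 1), we may assume $\theta_2=\tau$. After passing to a subsequence, either $N^{4/5}\epsilon$ is bounded or it tends to infinity.

In the first case, Remark 1 shows that $\lambda_2+\lambda_3$ has nondegenerate Gaussian fluctuations around a deterministic center. Their scale is $1/(N\epsilon^{1/4})\ge cN^{-4/5}$, so $\mathrm{Err}$ is not $o_P(N^{-4/5})$.

In the second case, the fluctuation and the remainders are $o_P(\epsilon)$. The coefficient of $\epsilon$ in (7.1) is nonzero for at least one of $j=1,2$. Thus $\mathrm{Err}\ge c\epsilon\gg N^{-4/5}$ with probability tending to one. ∎

**Remark 3** (The exponent observed in [9]). For the standard weights, Theorem 7.1 confirms that the convergence on curves is faster than $N^{-1/2}$. It also shows that the fitted eigenvalue exponent $0.8$ cannot persist for bandwidths satisfying Assumption 2. At $\epsilon\sim N^{-2/3}$ the bias has exponent $2/3$ and the fluctuation has exponent $5/6$. Their ratio grows only as $N^{1/6}$, so an intermediate slope is plausible at the sample sizes $N\le1584$ of that paper. We have not tested this interpretation numerically.

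## 8 Discussion

We have proved sharpness only for $d=1$. For $d\ge3$ our bound is limited by the term $\kappa^2$, whose coefficient we have not computed. One may ask whether self-loop weights that depend on the local degree can cancel this term too, leaving only $\epsilon+1/(N\epsilon^{d/4})$.

Our theorems concern eigenvalues. Whether the same weights improve the 2-norm rate for eigenvectors is open here, as is the analogue of $\tau$ for other kernels and for bi-stochastic normalization.

The weights require knowledge of $d$, and the analysis assumes that the data lie exactly on $\mathcal M$. Finally, the rates describe this particular algorithm and are not claimed to be minimax. Methods that reconstruct a smooth manifold by local polynomials [1] can use more of its regularity than a fixed non-negative kernel does.

## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.

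[2] S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv preprint, 2023.

[3] E. Bae and W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623, 2026.

[4] M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.* 15, 2003.

[5] N. Berline, E. Getzler and M. Vergne. *Heat Kernels and Dirac Operators.* Springer, 1992.

[6] D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4, 2014.

[7] J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60, 2022.

[8] Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.

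[9] X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.* 61, 132–190, 2022.

[10] R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[11] B. Delyon and F. Portier. Integral approximation by kernel smoothing. *Bernoulli* 22, 2016.

[12] N. El Karoui and H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. *Ann. Statist.* 44, 2016.

[13] N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20, 2020.

[14] N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.

[15] P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1984.

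[16] M. C. Jones and S. J. Sheather. Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. *Statist. Probab. Lett.* 11, 1991.

[17] B. Landa, R. R. Coifman and Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.* 3, 2021.

[18] C. Li, N. García Trillos, H. Li and L. Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803, 2025.

[19] U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.* 36, 2008.

[20] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

[21] M. Wahl. A kernel-based analysis of Laplacian Eigenmaps. arXiv:2402.16481, 2024.

[22] C. L. Wormell and S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM J. Numer. Anal.* 59, 2021.

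[23] M. Zworski. *Semiclassical Analysis.* American Mathematical Society, 2012.

## Appendix A. Proofs in Section 2

A *scaled derivative* is a derivative multiplied by $h$ to the power of its order. By compactness, $d_{\mathcal M}(x,y)$ and $|x-y|$ are comparable.

*Proof of Lemma 2.2.* Differentiating the Gaussian factors shows that $K$ and the approximation in Theorem 2.1 at $t=\epsilon$ are admissible. The remainder in that theorem can be made $O(t^n)$ in $C^l$ for any $l,n$. This proves that $H_\epsilon$ is admissible, and also gives (2.1) for $t\le1$. For $t\ge1$, (2.1) follows from the eigenfunction expansion.

Near the diagonal, write $d_{\mathcal M}^2=|x-y|^2+b(x,y)$. The function $b\ge0$ is smooth and vanishes to fourth order on the diagonal. The approximation minus $K$ equals
$$
K\cdot\Big(e^{-b/4\epsilon}\sum_{j\le m}\epsilon^ja_j-1\Big).
$$
The bracket and all its scaled derivatives are bounded by $\epsilon$ times a polynomial in $|x-y|/h$. Away from the diagonal, both kernels and their derivatives are $O(\epsilon^n)$ for every $n$. Hence $(K-H_\epsilon)/\epsilon$ is admissible. ∎

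*Proof of Lemma 2.3.* Contributions away from the diagonal are $O(h^n)$ for every $n$, with all derivatives, so we work in a chart. Let $\varrho$ be the volume density, and let $a_1,a_2$ represent $\mathcal K_1,\mathcal K_2$. Substituting $x+hw$ for the integration variable gives
$$
(\mathcal K_1\mathcal K_2)(x,x+hv)=h^{-d}\int a_1(h,x,w)\,a_2(h,x+hw,v-w)\,\varrho(x+hw)\,dw .
$$
This has the required form. At $h=0$ it is a convolution on $T_x\mathcal M$, so the symbols multiply. The transpose of a kernel is represented by $a(h,x+hv,-v)$, and multiplication by a smooth function clearly preserves the form.

If the symbol vanishes, then $a(0,\cdot,\cdot)=0$, and $a/h$ is again smooth and rapidly decreasing. The remaining formulas follow from the substitution $y=x+hv$, Fourier inversion and Plancherel's theorem. ∎

*Proof of Lemma 2.4.* Let $\mathcal K$ be admissible. The first bound in 1) is the Leibniz rule. The second holds because every scaled $x$-derivative of $\mathcal K(x,\cdot)$ has bounded $|\cdot|_{s,1}$ norm.

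Put $[u](x,y)=(u(x)-u(y))/h$. Its mixed derivatives vanish. The function $[u]$ and its scaled derivatives up to order $s+1$ are bounded by $C\|u\|_{\mathcal X}(1+|x-y|/h)$. Testing $\sigma$ against the scaled $x$-derivatives of $\mathcal K\,[u]$ and of $\mathcal K\,[u][v]$ proves 2) and 3).

For the last two parts we use
$$
\iint h^{-d}(1+|x-y|/h)^{-d-2}\,\big|[f](x,y)\big|\,dV\,dV\le C\|\nabla f\|_{L^1}. \tag{A.1}
$$
To prove it, write $y=\exp_xv$ with $|v|=d_{\mathcal M}(x,y)$. The Jacobian of $\exp_x$ is bounded on this set, and
$$
|f(x)-f(y)|\le|v|\int_0^1|\nabla f|(\exp_xtv)\,dt .
$$
Now integrate over all of $T\mathcal M$. The geodesic flow preserves both $|v|$ and the measure $dV\,dv$, which gives (A.1).

A scaled derivative of $[f]$ of order $j\ge1$ is either zero or $\pm h^{j-1}\nabla^jf$, evaluated at $x$ or at $y$. Together with (A.1), this gives
$$
\sum_{i,j\le s}h^{i+j}\big\|\nabla_x^i\nabla_y^j\big(\mathcal K\,[u][f]\big)\big\|_{L^1(\mathcal M\times\mathcal M)}\le C\|u\|_{\mathcal X}\|f\|_{\mathcal Y}.
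$$
Applying the definition of $\|\cdot\|$ in each variable in turn proves 4). The same estimate without $[u]$ proves 5), since $\mathcal Kf-(\mathcal K1)f=-h\int\mathcal K\,[f]\,dV(y)$. ∎

*Proof of Lemma 2.5.* Let $\Theta$ be the kernel of
$$
(I-\epsilon\Delta)^{-s/2}=\frac1{(s/2-1)!}\int_0^\infty t^{s/2-1}e^{-t}Q_{\epsilon t}\,dt .
$$
It is non-negative and integrates to one in each variable. By (2.1), $\Theta\le Ch^{-d}$ and $|\nabla\Theta|\le Ch^{-d-1}$. Since
$$
\int f\,d\sigma=\int\big((I-\epsilon\Delta)^{s/2}f\big)\,\Theta\sigma\,dV,
$$
we have $\|\sigma\|\le C\|\Theta\sigma\|_{L^\infty}$. This gives the bound on $\|\delta_x\|$ and the Lipschitz continuity of $x\mapsto\delta_x$. It also shows that the Riemann sums for $\int\delta_xf(x)\,dV(x)$ converge in norm to $fV$.

For fixed $x$, $\Theta\sigma_n(x)$ is an average of $n$ independent centered variables whose size and variance are $O(h^{-d})$. Since $nh^d\ge1$, Bernstein's inequality gives
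$$
\Pr\big[|\Theta\sigma_n(x)|>Cu\,(nh^d)^{-1/2}\big]\le2e^{-u},\qquad u\ge1 .
$$
Take a union bound over a net of mesh $h^{d+1}/N$, which has at most $N^C$ points, with $u=C't\log N$. Passing from the net to all of $\mathcal M$ adds $O(1/N)$. This proves the tail bound, and integrating it gives the moment bounds. ∎
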